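# Resampling Times for Thompson Sampling in Markov Decision Processes with Countably Infinite State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Adler and Subramanian obtained $\tilde O(\sqrt T)$ Bayesian regret for Thompson sampling on $\mathbb Z_+^d$ by adding a settling period: the learner waits for the system to empty before it draws a new sample. We ask whether this wait is needed, and what is lost if the resampling times ignore the state. Without the wait, their algorithm can drive the state to infinity, although every policy it uses is stable.

We then determine the best regret exponent of a *clock*, that is, a sequence of resampling times independent of the system. Suppose the cost has degree $r$ and the polynomial drift condition has exponent $1-1/q$. For a known horizon, the best exponent is $\max\{1/2,(r+2)/(q+2)\}$. For an unknown horizon it is $1$, and it improves to exactly $1-1/(2\kappa)$ if the geometric Lyapunov functions grow at most like $\exp(C\|x\|^\kappa)$. Finally, skipping a scheduled sample whenever some queue exceeds $\log^2t$ restores $\tilde O(\sqrt T)$ regret, and can be exponentially better in $d$ than settling.

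## 1 Introduction

A learner that controls a queueing system cannot reset it. Whenever the learner changes its policy, the new policy inherits the backlog left by the old one. In a Markov decision process (MDP) with bounded relative value functions, each change costs a bounded amount, and Thompson sampling works with many choices of resampling times. With unbounded queues there is no such bound.

Adler and Subramanian [2] study MDPs on $\mathbb Z_+^d$ in which the optimal policy of each model stabilizes every other model. They modify the dynamic-episode algorithm TSDE of Ouyang et al. [14] by prolonging each episode until the system empties. This settling period fixes the state at which an episode begins, which their analysis requires. They also suggest simplifying the algorithm with ideas from [17, 18], where the resampling times are set in advance.

We ask whether the settling period is only a device of the proof, or whether the learner must look at the state before it resamples. Two effects compete. A learner that resamples rarely learns slowly. A learner that resamples often may interrupt the recovery from its previous change of policy, and such interruptions can compound.

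**Contributions:** We determine the outcome of this competition.

1. In Theorem 1, we show that a simple test of the state, which we call a gate, can replace the settling period.
2. In Theorem 2, we show that TSDE without settling and the doubling schedule can have regret $T^{r+1-\delta}$ for any $\delta>0$. No policy at all can do worse than $O(T^{r+1})$.
3. In Theorems 3 and 4, our main results, we find the optimal regret exponent over all deterministic and random clocks. The polynomial Lyapunov function of [2] determines it when the horizon is known, and the geometric one does when it is not.

The table lists the exact worst-case exponents of $T$. Assumptions 1–4 with $q=r+1$ are those of [2]. Assumption 5 limits the growth of the geometric Lyapunov functions.

| Resampling rule | Assumptions 1–4 | Assumptions 1–5 |
|---|---|---|
| Gate | $1/2$ | $1/2$ |
| Best clock, horizon known | $\max\{\frac12,\frac{r+2}{q+2}\}$ | $1/2$ |
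| Best clock, horizon unknown | $1$ | $1-\frac1{2\kappa}$ |
| TSDE without settling, or doubling | $r+1$ | $r+1$ |

The lower bounds hold even though each sampled policy is optimal, among all policies, for its own parameter. Section 5 adds two elementary queueing models. In the first, omitting the settling period gives regret $\Theta(T^2)$. In the second, using it gives regret exponential in $d$, while the gate has regret $O(d^{3/2})$.

**Related Work:** Posterior sampling without resets has been analyzed with resampling at returns to a fixed state [7], at times set by visit counts [14], at deterministic times [17, 18], and at independent random times [20]. These analyses assume finitely many states or bounded relative value functions. For unbounded state spaces, [5] considers episodes with resets, and [16] obtains stability using a simulator. The closest work is [2], which proves an upper bound for one rule. We know of no earlier lower bounds on resampling rules in its setting.

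Several ideas that we use are known. Switching between stable systems can be unstable, as in Parrondo's paradox [8], and dwell-time conditions are the classical remedy [9]. For Thompson sampling in linear systems, a constant minimum episode length suffices [6]. Theorem 2 shows that this fails here. Resampling at every step is also known to impair exploration [15], which is a different effect. Our gate is related to the safe region of [1], outside which control passes to a given stabilizing controller. Our upper bounds adapt the confidence-set argument of [10, 13, 14].

## 2 Problem formulation

Consider MDPs $(\mathbb Z_+^d,\mathcal A,c,P_\theta)$, $\theta\in\Theta$, with a finite action set and a known cost. The true parameter $\theta^*$ is drawn from a known prior, and $X_1=0$. The policy class $\Pi$ consists either of all causal policies or of given stationary policies. Model $\theta$ has minimal average cost $J(\theta)$ over $\Pi$, attained by a unique stationary policy $\pi_\theta$. The Bayesian regret is

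$$R(T)=\mathbb E\sum_{t=1}^T\big[c(X_t,A_t)-J(\theta^*)\big].$$

We write $|x|=\|x\|_1$, and $P_{\theta,\theta'}$ for the kernel of model $\theta$ under $\pi_{\theta'}$. The finite set $F$ and the positive constants $m,h,b,\beta$ and $\gamma<1$ below are common to all pairs $(\theta,\theta')$. The Lyapunov functions may depend on the pair.

**Assumption 1.** For an integer $r\ge1$, we have $0\le c(x,a)\le m|x|^r$, and $\min_a c(x,a)\to\infty$ as $|x|\to\infty$.

**Assumption 2.** Every transition satisfies $|X_{t+1}|\le|X_t|+h$.

**Assumption 3.** Each $P=P_{\theta,\theta'}$ is irreducible and aperiodic. There are a function $V^g\ge1$ and a set $F'$ with $0\in F'\subseteq F$ such that $V^g\le b$ on $F'$ and
$$PV^g\le\gamma V^g+b\mathbb I_{F'}.$$

**Assumption 4.** For an integer $q\ge r+1$, each $P=P_{\theta,\theta'}$ satisfies
$$PV^p\le V^p-\beta(V^p)^{1-1/q}+b\mathbb I_F.$$
Here $V^p\ge1$ is a polynomial with positive coefficients, whose degree and coefficient sum are at most $m$. Moreover, $\sum_{n\ge0}2^{-n-2}P^n(x,0)\ge\beta$ for $x\in F$.

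With $q=r+1$, these are the assumptions of [2] with their constants merged. The remaining assumption there, $\sup_\theta J(\theta)<\infty$, follows from Lemma 1. We use the next condition only where stated. Both queueing models of [2] satisfy it with $\kappa=1$.

**Assumption 5.** For an integer $\kappa\ge1$, we have $\log V^g(x)\le m(1+|x|)^\kappa$ for every pair.

An *instance* is a family of MDPs with a prior. A *class* consists of all instances that satisfy the assumptions with given constants, given bounds on $d$ and $|\mathcal A|$, and a given rate for the limit in Assumption 1. The positive constants $C$ and $c_0$ may change from line to line. They, and the logarithmic factors hidden in $\tilde O$, depend only on the class.

**Lemma 1.** *Let $(Y_n)$ have kernel $P=P_{\theta,\theta'}$, stationary law $\mu$ and average cost $J(\theta,\theta')$. Let $\tau$ be its hitting time of $0$.*

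(a) *$\mathbb E_x\tau^q\le C(1+|x|)^C$ and $\mathbb E_xe^{c_0\tau}\le CV^g(x)$.*

(b) *$\mathbb P_x(|Y_n|>z)\le\mathbb P_x(\tau>n)+Ce^{-c_0z}$ and $\mu(|x|>z)\le Ce^{-c_0z}$.*

(c) *$J(\theta,\theta')\le C$, and the Poisson equation $w+J(\theta,\theta')=c+Pw$ has a solution with $-C\le w(x)\le C(1+|x|)^C$.*

(d) *$\mathbb E_x\sum_{n<L}\mathbb I\{Y_n=y\}\ge L\mu(y)-C(1+|x|)^C$.*

These estimates are essentially those of [2], and we prove them in Appendix A. The proof does not use irreducibility, so our upper bounds also allow transient states.

## 3 Thompson sampling with a resampling rule

A *resampling rule* selects times $1=t_1<t_2<\cdots$, using the observed history and possibly its own randomness. The sequence may be finite.

**Algorithm 1.** At each time $t=1,2,\ldots$:

1. If the rule selects $t$, draw $\hat\theta_t$ from the posterior. Otherwise set $\hat\theta_t=\hat\theta_{t-1}$.
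2. Apply $A_t=\pi_{\hat\theta_t}(X_t)$, observe $X_{t+1}$, and update the posterior.

We compare three kinds of rule.

- **TSDE** [14] ends an episode once it is longer than the previous one, or once some state–action count has more than doubled. In particular, it resamples after every first visit to a state. The algorithm of [2] additionally waits for the state $0$, and discards the observations made while waiting.
- A **clock** is a rule whose times are independent of $\theta^*$, of the transitions and of the randomness used for sampling. Examples are $t_k=k$, $t_k=k^2$ and the doubling schedule $t_k=2^{k-1}$.
- The **gate** takes the multiples of $2^j$ in $[4^j,4^{j+1})$, $j\ge0$, as candidate times. It selects a candidate $t$ exactly when $\|X_t\|_\infty\le\log^2t$. It needs neither the horizon nor any constant of Section 2.

## 4 Regret analysis of Algorithm 1

Assumptions 1–4 are in force throughout. The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The lower bounds hold for all integers $r\ge1$ and $q\ge r+1$, with cost $|x|^r$ and with $\Pi$ the set of all policies.

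### 4.1 Regret decomposition

Let $\Delta_t=J(\theta^*,\hat\theta_t)-J(\theta^*)\in[0,C]$ be the suboptimality of the policy in use. The regret splits into a learning term and a switching term.

**Lemma 2.** *For every rule,*
$$R(T)\le\mathbb E\sum_{t\le T}\Delta_t+C\,\mathbb E\sum_{k:\,t_k\le T}(1+|X_{t_k}|)^C.$$

The next lemma bounds the learning term on blocks that start from small states.

**Lemma 3.** *Let $s_1<\cdots<s_K\le T$ be deterministic times at least $L$ apart, where $L\le T$ and $T\ge3$. Let $G_k$ be an event determined before the draw at time $s_k$. Suppose that on $G_k$ we have $\|X_{s_k}\|_\infty\le\log^2T$, and that the rule resamples at $s_k$ but not in $(s_k,s_k+L)$. Then*
$$L\sum_{k\le K}\mathbb E[\Delta_{s_k};G_k]=\tilde O\big(L+\sqrt{KL}+K\big).$$

**Theorem 1.** *The gate has regret $R(T)=\tilde O(\sqrt T)$.*

### 4.2 Two hard families

The first family embeds a two-armed bandit in a single queue. It penalizes rules that resample too rarely.

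**Lemma 4.** *There is a class, satisfying Assumption 5 with $\kappa=1$, with the following properties.*

(a) *For each $T$, some instance has $R(T)\ge c_0\sqrt T-C$ under every rule.*

(b) *If a clock has fewer than $K$ times in $[1,T/2]$ with probability at least $1/2$, then some instance has $R(T)\ge c_0T/K-C$.*

(c) *There is one instance on which, for every clock and all integers $2\le s<T$,*
$$R(T)\ge c_0\,\mathbb P\big(\text{no clock time lies in }(s,T]\big)\,\frac{T-s}{\sqrt s\,\log^2s}-C.$$

The second family penalizes rules that resample too often. An optimal policy avoids any damage that it can foresee. We therefore arrange that every sample believes its own change of policy to be harmless.

**The migration family.** This is a batch-service system on $\mathbb Z_+^3$. In state $x=(x_0,x_1,x_2)$ there are $x_0$ damaged jobs and $x_u$ jobs in buffer $u\in\{1,2\}$. Write $n=|x|$ and $\bar u=3-u$. Let $[n,\ell,u]$ be the state with $\ell$ damaged jobs, $n-\ell$ jobs in buffer $u$, and no others.

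An action $(u,\sigma)\in\{1,2\}\times\{0,1\}$ moves the contents of buffer $\bar u$ to buffer $u$ by procedure $\sigma$. The parameter $\theta=(u^\theta,\sigma^\theta_0,\sigma^\theta_1,\ldots)$ has independent uniform entries. Buffer $u^\theta$ is marginally better, and $\sigma_n^\theta$ is the procedure that is safe at backlog $n$. Put $\pi_\theta(x)=(u^\theta,\sigma_n^\theta)$.

Fix $\varepsilon\in(0,1]$, a small $\lambda>0$, and integers $\kappa\ge1$, $M\ge2(q+1)$ and $n_0\ge1$. Fix also a nondecreasing $D:\mathbb Z_+\to\mathbb Z_+$ with $D(0)=0$. The clearing probability is $f(0,0)=1-\lambda$ and, for $n\ge1$,

$$f(n,\ell)=\begin{cases}\dfrac{q+\varepsilon}{1+n+M\ell^\kappa},&n<D(\ell),\\[2mm] 1/2,&n\ge D(\ell).\end{cases}$$

It is nonincreasing in $\ell$. A transition from $x$ under $(u,\sigma)$ proceeds as follows, where the tiny numbers $\eta_n>0$ are specified in (3).

1. With probability $\eta_n$, jump to a uniformly chosen state of norm $n+1$.
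2. Otherwise, if $(u,\sigma)=\pi_\theta(x)$, jump to $0$ with probability $\eta_n$.
3. If neither jump occurs, put $\ell=x_0+x_{\bar u}$ when $n\ge n_0$ and $\sigma\ne\sigma_n^\theta$, and put $\ell=x_0$ otherwise. Move to $0$ with probability $f(n,\ell)$, and to $[n+1,\ell,u]$ otherwise.

Steps 1 and 2 serve only to give irreducibility and a unique optimal policy.

The *lottery version* of the family requires $n_0\ge2$ and $D(1)\ge2$. It changes step 3 only at $x=[1,0,\bar u]$. There the next state is $[2,1,u]$ with probability $\lambda$, is $[2,0,u]$ with probability $1/2-\lambda'$, and is $0$ otherwise. The number $\lambda'\in[\lambda,1/4]$ is chosen so that the expected relative value does not change.

**Lemma 5.** *Given $r,q,\varepsilon,\kappa,M$, let $\lambda$ be small enough. In both versions, $\pi_\theta$ is the unique optimal stationary policy, and $J(\theta)\le1/2$. Assumptions 1–4 hold with constants independent of $D$, $n_0$ and the scale $\eta$ in (3). If $D(\ell)=M\ell^\kappa$, then Assumption 5 also holds.*

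Under a fixed policy, at most one migration fails before the system clears, apart from the rare jumps of step 1. Under repeated resampling, each failure can be followed by a larger one.

**Theorem 2.** *Let $\kappa\ge1$ be an integer, $B\ge2$ and $\delta\in(0,1)$. There is an instance satisfying Assumptions 1–5 on which*
$$\liminf_{T\to\infty}R(T)/T^{r+1-\delta}>0$$
*for TSDE without settling. The same holds for every clock that, with positive probability, is infinite and satisfies $t_{k+1}\le Bt_k^\kappa$ for all large $k$.*

The lottery version gives a bound at a fixed horizon.

**Lemma 6.** *For each $\varepsilon\in(0,1/2)$ there is a class with the following property. Let $T$ be large and let $H\in[T^\varepsilon,T^{1-\varepsilon}]$ be an integer. Suppose a clock has at least $5T^{1+\varepsilon}/H$ times in $[1,T/2]$ with probability at least $1/2$. Then some instance has*
$$R(T)\ge c_0T^{r+1}\min\{1,\,TH^{-q-1-\varepsilon}\}-CH.$$

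### 4.3 The optimal exponents

**Theorem 3 (known horizon).** *Let $\alpha=\max\{1/2,(r+2)/(q+2)\}$.*

(a) *Resampling every $\lceil T^\alpha\rceil$ steps gives $R(T)=\tilde O(T^\alpha)$. Under Assumption 5, resampling every $\lceil\sqrt T\rceil$ steps gives $R(T)=\tilde O(\sqrt T)$.*

(b) *For every $\delta>0$ there is a class such that, for all large $T$ and every clock, some instance has $R(T)\ge T^{\alpha-\delta}$. The clock may depend on $T$ and on the class.*

The exponent comes from the following balance. Episodes of length $L$ cost about $L$ in learning. Each of the $T/L$ switches starts a recovery that outlasts the episode with probability about $L^{-q}$. A second switch during that recovery can cost $T^{r+1}$. The two losses agree when $L^{q+2}=T^{r+2}$. For linear costs under the assumptions of [2], the best clock therefore has exponent $3/4$.

**Theorem 4 (unknown horizon).** *Fix an integer $\kappa\ge1$.*

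(a) *There is a clock, depending only on $\kappa$, with $R(T)=\tilde O(T^{1-1/(2\kappa)})$ for all $T$ under Assumptions 1–5.*

(b) *For every clock there is an instance satisfying Assumptions 1–5 on which*
$$\limsup_{T\to\infty}\frac{R(T)\log^4T}{T^{1-1/(2\kappa)}}>0.$$

Here the state may have size $t$ at time $t$, and only an episode of length about $t^\kappa$ guarantees recovery. A clock must contain such episodes infinitely often. Each of them commits to a sample whose accuracy is only $t^{-1/2}$.

**Corollary 1.** *Under the assumptions of [2] alone, there is no clock and no $\alpha<1$ for which $R(T)=O(T^\alpha)$ on every instance.*

This follows by taking $\kappa$ large. Never resampling gives $O(T)$ regret by Lemma 2, so the exponent $1$ is exact.

**Remark 1.** The hard instances are constructed for the purpose, and their expected regret can be driven by rare events. The lower bounds do not say that clocks fail on the two particular queueing models of [2].

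## 5 Application of Algorithm 1 to queueing models

Both models have cost $|x|$ and a uniform prior on two points. The proofs are in Appendix D.

***Model 1. Two interfering servers.*** In each slot, three jobs arrive and are sent to queue $a\in\{1,2\}$. If both queues are then nonempty, each server completes one job. Otherwise, server $a$ completes six jobs (or all its jobs, if fewer) with probability $\theta_a$, and completes none with the remaining probability. The parameter is $(2/3,3/4)$ or $(3/4,2/3)$, and $\Pi$ consists of the two constant routings.

**Proposition 1.** *Model 1 satisfies Assumptions 1–5 with $\kappa=1$, except that it has transient states, as the first model of [2] does. Under TSDE without settling, $|X_t|=t+1$ for all $t\ge2$ with probability at least $1/40$. Hence $R(T)=\Theta(T^2)$.*

***Model 2. Many batch servers.*** There are $d$ queues and one common action $a\in\{1,2\}$. In each slot, each queue independently empties with probability $\theta_a$, and otherwise grows by one. The parameter is $(1/2,1/4)$ or $(1/4,1/2)$, and $\Pi$ is the set of all policies.

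**Proposition 2.** *Model 2 satisfies Assumptions 1–5 for each $d$. The algorithm of [2] has $R(T)\ge dT/8-6d$ for all $T\le4^d/2$. The gate has $R(T)\le Cd^{3/2}$ for all $T$, with an absolute constant $C$.*

## 6 Conclusions and future work

Under the assumptions of [2], Thompson sampling cannot attain $\tilde O(\sqrt T)$ regret with resampling times that are independent of the system. It need not wait for the system to empty, since a threshold test suffices. We found the exact exponent lost by clocks, for both known and unknown horizons.

Two questions remain. One is whether the factor $T^{-\delta}$ in Theorem 3(b) can be replaced by a logarithmic factor. The other is which exponents are attainable by rules that observe only how much the posterior has changed.

## A Proofs related to problem formulation

### A.1 Proof of Lemma 1

(a) Write $\tau_F$ for the hitting time of $F$. We use two standard consequences of the drift inequalities. First, $\mathbb E_x\tau_F^q\le CV^p(x)$, with $C$ depending only on $q$ and $\beta$ [4, 11]. Second, $\mathbb E_x\gamma^{-\tau_{F'}}\le V^g(x)$ [12].

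By Assumption 4, there is $n_1\le C$ such that, from any state of $F$, the chain visits $0$ within $n_1$ steps with probability at least $c_0$. A *trial* runs the chain for $n_1$ steps and then waits for it to reach $F$. By Assumption 2, its length has a bounded conditional $q$-th moment. The $i$-th trial is needed with probability at most $(1-c_0)^{i-1}$. Minkowski's inequality now gives the first bound.

For the second bound, use $F'$ in place of $F$. Since $P^{n_1}V^g\le(n_1+1)b$ on $F'$, the length $\xi$ of a trial satisfies $\mathbb E\gamma^{-\xi}\le C$. For small $c_1>0$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E[e^{c_1\xi};\text{the trial fails}]\le1-c_1$. Sum the resulting geometric series.

(b) Since $PV^g(0)\le2b$, the return time $\tau^+$ from $0$ has an exponential tail. A state of norm above $z$ occurs more than $z/h$ steps after the last visit to $0$. Decomposing on that visit bounds both $\mathbb P_0(|Y_n|>z)$ and $\mu(|x|>z)$ by $\sum_{i>z/h}\mathbb P_0(\tau^+>i)$. For general $x$, apply the strong Markov property at $\tau$.

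(c) The bound on $J=J(\theta,\theta')$ follows from (b). The function $w(x)=\mathbb E_x\sum_{n<\tau}(c(Y_n)-J)$ solves the Poisson equation. It is at most $m\,\mathbb E_x[\tau(|x|+h\tau)^r]$, which (a) bounds because $q\ge r+1$. Negative summands occur only after the chain enters the finite set $\{c<J\}$. Hence $w\ge-J\max_{y:\,c(y)<J}\mathbb E_y\tau\ge-C$.

(d) The corresponding Poisson solution $w_y$ for the indicator of $y$ satisfies $|w_y(x)|\le\mathbb E_x\tau$. By (a) and (b), for every $N$,
$$\mathbb E_0\sum_{n<N}\big(\mathbb I\{Y_n=y\}-\mu(y)\big)=-\mathbb E_0w_y(Y_N)\ge-C.$$
Starting from $x$ loses at most a further $\mathbb E_x\tau$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 2

Let $w_k$ be the Poisson solution for the pair $(\theta^*,\hat\theta_{t_k})$. During episode $k$, the quantity $c(X_t,A_t)-J(\theta^*)$ equals $\Delta_t+w_k(X_t)-w_k(X_{t+1})$ plus a martingale difference. Telescope within each episode, truncated at $T$. By Lemma 1(c), the boundary terms of episode $k$ total at most $C(1+|X_{t_k}|)^C$. ∎

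### B.2 Proof of Lemma 3

Write $\theta_k=\hat\theta_{s_k}$, and let $\mu_k$ be the stationary law of $P_{\theta^*,\theta_k}$. On $G_k$, the parameters $\theta_k$ and $\theta^*$ have the same law given the history. Hence $\mathbb E[J(\theta_k);G_k]=\mathbb E[J(\theta^*);G_k]$. With $w$ the Poisson solution for $(\theta_k,\theta_k)$, this gives

$$\mathbb E[\Delta_{s_k};G_k]=\mathbb E\big[J(\theta^*,\theta_k)-J(\theta_k);G_k\big]=\mathbb E\big[\mu_k\big((P_{\theta^*,\theta_k}-P_{\theta_k,\theta_k})w\big);G_k\big].\tag{1}$$

Let $S=\{x:\|x\|_\infty\le\log^2T\}$. By Lemma 1(b,c), states outside $S$ contribute $O(1/T)$ to (1). There are $\tilde O(1)$ states reachable in one step from $S$, and $|w|=\tilde O(1)$ on them.

For $z\in S\times\mathcal A$, let $N_k(z)$ count the visits to $z$ before $s_k$, and let $n_k(z)$ count those in $[s_k,s_k+L)$. The empirical law of $n$ independent samples on $i$ points has $L_1$ error at least $\epsilon$ with probability at most $2^ie^{-n\epsilon^2/2}$ [19]. Take a union bound over $z$ and $n\le T$. With probability at least $1-1/T$, every $P_{\theta^*}(\cdot\mid z)$ is then within $\tilde O(1)/\sqrt{1+N_k(z)}$ of its empirical estimate. On $G_k$ the same bound holds for $\theta_k$, outside an event of probability at most $1/T$.

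On $G_k$, Lemma 1(d) shows that $L\mu_k(x)$ exceeds the conditional mean of $n_k(x,\pi_{\theta_k}(x))$ by at most $\tilde O(1)$. Substituting in (1),

$$L\sum_k\mathbb E[\Delta_{s_k};G_k]\le\tilde O(1)\Big(K+\sum_{z\in S\times\mathcal A}\mathbb E\sum_k\frac{n_k(z)}{\sqrt{1+N_k(z)}}\Big).$$

Fix $z$ and put $m_k=\sum_{j<k}n_j(z)\le N_k(z)$. The terms with $m_k<L$ total at most $2L$. For the others, $m_{k+1}\le2m_k$, so $n_k(z)/\sqrt{m_k}\le3(\sqrt{m_{k+1}}-\sqrt{m_k})$. These total at most $3\sqrt{KL}$. ∎

### B.3 Proof of Theorem 1

There are $O(\sqrt T)$ candidates up to time $T$, so the switching term of Lemma 2 is $\tilde O(\sqrt T)$.

The interval $[4^j,4^{j+1})$ consists of $3\cdot2^j$ blocks of length $2^j$. By Lemma 3, the blocks that begin with a new sample contribute $\tilde O(2^j)$ to the learning term.

Suppose a candidate $s$ in this interval is skipped. The last resampling time $s'$ satisfies $s-s'\ge2^{j-1}$ and $\|X_{s'}\|_\infty\le\log^2s$. Summing over $s'$ and using Lemma 1(a,b) with $q\ge2$,
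$$\mathbb P(s\text{ is skipped})\le\tilde O(1)\sum_{i\ge2^{j-1}}i^{-2}+Cse^{-c_0\log^2s}=\tilde O(2^{-j}).$$
Since $\Delta_t\le C$, the skipped blocks also contribute $\tilde O(2^j)$. Sum over $j$ with $4^j\le T$. ∎

### B.4 Proof of Theorem 3(a)

Let $L$ be the period and $K=\lceil T/L\rceil$. Compare the clock with the rule that skips those clock times at which $\|X_t\|_\infty>\log^2T$. Let $p$ be the probability of a skip by time $T$. The two rules agree outside this event, and the total cost is always $O(T^{r+1})$. Lemmas 2 and 3, applied to the second rule, therefore give
$$R(T)\le\tilde O(L+\sqrt T+K)+CT^{r+1}p.$$

By Lemma 1(a,b), $p=\tilde O(KL^{-q})$. For $L=\lceil T^\alpha\rceil$, the last term is $\tilde O(T^{r+2-\alpha(q+1)})=\tilde O(T^\alpha)$. Under Assumption 5 with $L=\lceil\sqrt T\rceil$, the exponential bound of Lemma 1(a) makes $p$ smaller than every power of $1/T$. ∎

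### B.5 Proof of Theorem 4(a)

The clock runs in stages, the first of which starts at time $1$. A stage starting at time $N$ is followed by one starting at $N'=\lceil N^\kappa(4+\log N)\rceil$. Put $L=\lceil\sqrt N\rceil$ and $s_k=N+(k-1)L$, so that $s_L\le3N$. Draw $I$ uniformly from $\{1,\ldots,L\}$. Resample at $s_1,\ldots,s_I$, and keep the last sample until $N'$.

We claim that $\mathbb P(\|X_{s_k}\|_\infty>\log^2(3N))$ decays faster than every power of $1/N$, uniformly over $k\le I$ and over realizations of the clock. The last episode of a stage starts from a state of norm at most $3hN$ and lasts at least $N^\kappa\log N$ steps. By Lemma 1(a) and Assumption 5, it avoids $0$ with probability at most
$$C\exp(CN^\kappa-c_0N^\kappa\log N).$$
Lemma 1(b) then proves the claim for the first time of the next stage. An episode of length $L$ that starts below the threshold avoids $0$ with probability at most $C\exp(C\log^{2\kappa}(3N)-c_0L)$. Lemma 1(b) and a union bound prove the claim for the remaining times.

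The switching term of a stage is therefore $\tilde O(L)$. Let $g_k=\mathbb E[\Delta_{s_k}\mid I=i]$, which is the same for all $i\ge k$. Lemma 3, applied with $I=L$ and horizon $3N$, gives $\sum_kg_k=\tilde O(1)$. Up to time $T\ge N$, the learning term of the stage is thus at most
$$\Big(L+\frac{\min(T,N')}{L}\Big)\sum_kg_k=\tilde O\big(T^{1-1/(2\kappa)}\big).$$
Here we used $\min(T,N')\le T^{1-1/(2\kappa)}(N')^{1/(2\kappa)}$. There are $O(\log T)$ stages. ∎

## C Proofs of the lower bounds

An optimal stationary policy exists whenever the cost tends to infinity, all transition laws have finite support, and some stationary policy is irreducible and aperiodic with finite average cost ([3], as quoted in [2]). It therefore suffices to verify optimality among stationary policies.

### C.1 Proof of Lemma 4

Take $d=1$, two actions, and $\theta\in[1/4,3/4]\setminus\{1/2\}$. From $n\ge1$, the chain moves to $0$ with probability $1/2$ under action 1 and $1/3$ under action 2. Otherwise it moves to $n+1$. From $0$, it moves to $1$ with probability $1/2$ under action 1 and $\theta$ under action 2. Otherwise it stays at $0$. The drift conditions hold with $V^g=1+3\mathbb I\{n\ge1\}$ and $V^p=(1+n)^q$.

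Let $p=\min(\theta,1/2)$. Let $\bar c\ge2$ be the mean cost of reaching $0$ from $1$ under action 1. Consider the policy that uses action 1 away from $0$ and leaves $0$ with probability $p$. Its relative value function $v$ is increasing, with $v(0)=0$ and $v(1)=\bar c/(1+2p)\ge1$. This policy is therefore the unique minimizer in the optimality equation. Under every policy the state has a geometric tail, uniformly in time, so this policy is the unique optimal one. Telescoping gives

$$R(T)\ge\mathbb E\Big[|\theta^*-\tfrac12|\sum_{t\le T}\mathbb I\{X_t=0,\ A_t\ne\pi_{\theta^*}(0)\}\Big]-C.\tag{2}$$

We use two facts. Given the past, the next state is $0$ with probability at least $1/4$. Also, one transition has relative entropy at most $22\epsilon^2$ between the parameters $1/2\pm\epsilon$. By Pinsker's inequality, the laws of the first $s$ states and samples are then within total variation distance $1/8$ if $\epsilon\le1/(27\sqrt s)$.

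(a) Use the uniform prior on $1/2\pm\epsilon$, with $\epsilon=1/(27\sqrt T)$. For each $t$, the probabilities of the event in (2) under the two parameters sum to at least $1/4-1/8$.

(b) Give mass $1/(4K)$ to $\theta=1/4$ and the rest to $\theta=3/4$. The policy $\pi_{3/4}$ reveals nothing about the parameter. With probability at least $3/4$, the first $\lfloor K\rfloor$ samples all equal $3/4$, independently of $\theta^*$. Now apply (2) on the event $\theta^*=1/4$.

(c) Give mass proportional to $j^{-2}$ to each of $1/2\pm2^{-j}$, $j\ge2$. Take the least $j$ with $2^{-j}\le1/(27\sqrt s)$, and condition on the clock. Under the two parameters $1/2\pm2^{-j}$, the probabilities that $\hat\theta_s$ prescribes the wrong action sum to at least $7/8$. If no clock time lies in $(s,T]$, that sample is kept until $T$. Apply (2). ∎

### C.2 Proof of Lemma 5

**Drift conditions.** For a policy that always uses buffer $u$, put $z=x_0+x_{\bar u}$ and $\Phi=1+n+Mz^\kappa$. Define
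$$V_u^p=\Phi^q,\qquad V_u^g(0)=1,\qquad V_u^g(x)=4(5/4)^{(D(z)-n)^+}\quad(x\ne0).$$
For $0<\eta\le\lambda\le1/10$, set

$$\eta_n=\eta\,2^{-n}\Big/\max_{u,\ |y|\le n+1}\big(V_u^g(y)+V_u^p(y)\big).\tag{3}$$

Step 1 adds at most $1/10$ to either drift, and step 2 only lowers it. In step 3 we have $\ell\le z$, whatever the parameter and the procedure.

Let $x\ne0$. If $n<D(z)$, every outcome of step 3 has $V_u^g$ at most $\frac45V_u^g(x)$. This case includes the lottery. If $n\ge D(z)$, then $V_u^g(x)=4$, and its mean after step 3 is $5/2$. Hence $PV_u^g\le0.9V_u^g$ away from $0$, and $PV_u^g(0)\le5$. The formula for $V_u^g$ gives Assumption 5 when $D(\ell)=M\ell^\kappa$.

Next put $\phi=1+n+M\ell^\kappa\le\Phi(x)$. Outside the lottery, step 3 changes $\Phi$ to $\phi+1$ or to $1$. If $\phi\ge2(q+1)$, then $f\ge(q+\varepsilon)/\phi$, and
$$(1-f)(\phi+1)^q\le\phi^qe^{-\varepsilon/\phi}\le\Phi^qe^{-\varepsilon/\Phi}\le\Phi^q-\tfrac\varepsilon2\Phi^{q-1}.$$
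For smaller $\phi$, and in the lottery, the next value of $V_u^p$ is bounded. Thus
$$PV_u^p\le V_u^p-\tfrac\varepsilon2(V_u^p)^{1-1/q}+C.$$
This gives the inequality of Assumption 4, with $F$ a fixed ball. On that ball, the probability of moving to $0$ in one step is bounded below. Step 1 gives irreducibility, and the loop at $0$ gives aperiodicity. None of these constants depends on $D$, $n_0$, $\eta$ or $\lambda$.

**Optimality.** Consider model $\theta$ under $\pi_\theta$, first without the lottery. The pair $(n,x_0)$ is a Markov chain whose law does not depend on $\theta$ or $n_0$. Let $J$ be its average cost, and put
$$v(n,\ell)=\mathbb E_{(n,\ell)}\sum_{i<\tau}\big((n+i)^r-J\big).$$
Lemma 1 uses only the conditions just verified. It shows that $v$ is polynomially bounded and, by the cycle formula, that $J\le C\lambda$. Take $\lambda$ small enough that $J\le1/2$. Every summand is then positive, and $v\ge1/2$ away from $0$.

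Run two copies with the same $n$ on the same random numbers. The copy with larger $\ell$ clears no earlier, so $v$ is nondecreasing in $\ell$. Set $\lambda'=\lambda v(2,1)/v(2,0)$, which lies in $[\lambda,1/4]$ for small $\lambda$. The lottery then leaves the mean of $v$ unchanged. In both versions,

$$|x|^r+\sum_yP_\theta(y\mid x,a)v(y)\ge J+v(x),\quad\text{with equality exactly when }a=\pi_\theta(x).\tag{4}$$

Indeed, any other action forfeits step 2 and can only increase $\ell$.

For another stationary policy, let $\tilde v(x)\le\infty$ be the expected sum of $|X_t|^r-J$ before reaching $0$. The same coupling gives $\tilde v\ge v$ when $|x|\ge2$, and (4) extends this to $|x|=1$. By step 1, a cycle from $0$ visits any given state with positive probability. Strictness in (4) therefore makes the expected sum over a cycle positive. By the renewal-reward theorem, the average cost exceeds $J$ if the mean cycle length is finite. Otherwise it is at least $1>J$. ∎

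### C.3 Proof of Theorem 2

Use the migration family without the lottery, with $\varepsilon=1$, $n_0=1$, $\eta=\lambda$ and $D(\ell)=M\ell^\kappa$. Put $M'=2^{-\kappa}M$, and take $M$ so large that $M'\ge B$.

There is a constant $s_*$ such that, with positive probability, the clock has a time $s_1\in[2,s_*]$ from which onward $t_{k+1}\le Bt_k^\kappa$. Fix such a realization. Let $s_{i+1}$ be the last clock time not exceeding $M's_i^\kappa$. Then $s_{i+1}>s_i$, and so $s_{i+2}>M's_i$. At most $2+2\log T/\log M'$ of these times lie in $[1,T]$.

We bound from below the probability that, before time $T$:

- every transition uses step 3 and does not lead to $0$; and
- at each $s_i$, the learner changes buffer and uses the wrong procedure.

On this event $|X_t|=t-1$ for all $t\le T$.

Along a history with no return to $0$, each value of $n$ occurs once. Changing $u^\theta$ changes the likelihood of the transition from level $n$ by a factor between $1-\eta_n$ and its inverse. Since $\sum_n\eta_n\le1/5$, each buffer keeps posterior probability at least $1/3$.

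Level $t-1$ cannot be reached before time $t$. The bit $\sigma^{\theta^*}_{t-1}$ is therefore independent of everything up to and including the action at time $t$. So the requirement at $s_i$ has conditional probability at least $1/6$.

When that requirement is met, all $s_i-1\ge s_i/2$ jobs are damaged. For $s_i\le t<s_{i+1}$ we then have $n<M's_i^\kappa\le D(\ell)$, and
$$f(n,\ell)\le\min\Big\{\frac12,\frac{q+1}{M's_i^\kappa}\Big\}.$$
The factors $1-f$ over this interval have product at least $e^{-2(q+1)}$. Avoiding steps 1 and 2 costs a total factor of at least $1/2$, and reaching $s_1$ costs at least $\lambda2^{-s_*}$. Hence

$$\mathbb P(|X_T|=T-1)\ge\lambda2^{-s_*-1}\big(\tfrac16e^{-2(q+1)}\big)^{2+2\log T/\log M'}.$$

For large $M$, this is at least a constant times $T^{-\delta}$. The total cost on this event is $\sum_{i<T}i^r$, while $TJ\le T/2$. This proves the claim for clocks.

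Until the first return to $0$, all states are new, so TSDE agrees with the clock $t_k=k$. The same bound therefore applies to TSDE. ∎

### C.4 Proof of Lemma 6

Use the lottery version with $\kappa=\lceil1/\varepsilon\rceil$, $M=2(q+1)$, $n_0=\lceil T^\varepsilon\rceil$ and $\eta=e^{-T}$. Set $D(1)=H$, and $D(\ell)=T$ for $\ell\ge2$. By Lemma 5, these instances lie in one class. Condition on the clock.

**A comparison process.** Let $\tilde X$ use the same actions and random numbers as $X$, but let its migrations never fail. In both processes, step 3 clears the system when a common uniform variable falls below the clearing probability.

All quantities below are bounded by powers of $T$. We may therefore discard events whose probability is smaller than every power of $1/T$. We discard the event that a jump in step 1 or 2 occurs in either process by time $T$. Then $\tilde X$ never has more than one damaged job. We also discard the event that $|\tilde X_t|$ exceeds $2H$, which has probability at most $T2^{-H}$.

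Since $f(i,\ell)\ge(q+\varepsilon)/(1+i+M)$ for $\ell\le1$, we have, for $n\ge1$,

$$\mathbb P(|\tilde X_t|=n)\le C\lambda n^{-q},\qquad v(n,1)\le C+C\sum_{k\ge n}k^r(n/k)^{q+\varepsilon}\le Cn^{r+1}.\tag{5}$$

The additive constant accounts for step 1, using $\eta_k\le2^{-k}$ and the polynomial bound on $v$. The constants in (5) do not depend on $\lambda$. We may thus assume $\mathbb P(\tilde X_t\ne0)\le1/4$.

Inequality (4) also holds for $\tilde X$. Together with (5) and $q\ge r+1$, it gives

$$\mathbb E\sum_{t\le T}\big(|\tilde X_t|^r-J\big)\ge-\mathbb Ev(\tilde X_{T+1})\ge-CH.\tag{6}$$

A failed migration makes $\ell=n\ge n_0$. From then until it clears, $X$ has clearing probability at most $1/(2T)$ throughout the horizon. This is smaller than every clearing probability of $\tilde X$. So when $X$ next clears, $\tilde X$ clears too, and they agree again. Thus $|X_t|\ge|\tilde X_t|$ for all $t\le T$.

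**The cost of an interruption.** Let $\zeta$ be the first time at which $|X_t|\ge n_0$ and the chosen buffer $u$ has $x_{\bar u}>0$. Put $p=\mathbb P(\zeta\le T/2)$.

Before $\zeta$, the transition laws depend on $\theta$ only through step 2. Since $f\ge c_0T^{-\kappa}$ and $\eta=e^{-T}$, the likelihoods of any two parameters differ by a factor of at most $2$. Consequently, each new sample up to time $\zeta$ picks each buffer with probability at least $1/4$. Likewise, the migration at $\zeta$ fails with conditional probability at least $1/4$.

After a failure, $X$ avoids $0$ until $T$ with probability at least $1/2$. If $\zeta\le T/2$, it then pays at least $c_0T^{r+1}$, while $\tilde X$ pays at most $T(2H)^r=o(T^{r+1})$. With (6), for every realization of the clock,

$$R(T)\ge c_0pT^{r+1}-CH.\tag{7}$$

**The probability of an interruption.** Suppose the clock has at least $5T^{1+\varepsilon}/H$ times in $[1,T/2]$. Greedy selection yields at least $2T/H$ times in $[2,T/2]$ that are at least $n_0$ apart. At most $T/(2H)$ of the gaps between them have length $H$ or more. So at least $T/H$ consecutive selected pairs $(s,s')$ satisfy $n_0\le s'-s<H$.

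Assume $p\le1/4$ and fix such a pair. Since $X$ and $\tilde X$ agree until $\zeta$, we have $X_{s-1}=0$ and $\zeta\ge s$ with probability at least $1/4$. Consider then the following events, in order.

- The system leaves $0$, the sample at time $s$ changes buffer, and the lottery damages one job. This has conditional probability at least $c_0$.
- The system does not clear through time $\min(s',\zeta)$. This has conditional probability at least $c_0\prod_{i=2}^{H-1}(1-f(i,1))\ge c_0H^{-q-\varepsilon}$.
- If $\zeta\ge s'$, the sample at time $s'$ changes buffer. This has conditional probability at least $1/4$.

Together they force $s<\zeta\le s'$. These intervals are disjoint for different pairs, so
$$p\ge\min\{1/4,\ c_0TH^{-q-1-\varepsilon}\}.$$
Substitute in (7) and average over the clock. ∎

### C.5 Proof of Theorem 3(b)

If $\alpha=1/2$, apply Lemma 4(a). Otherwise $\alpha(q+2)=r+2$. Fix $0<\varepsilon<\min(\delta/2,1/4)$ and put $H=\lceil T^{\alpha-\varepsilon}\rceil$. Take a class containing those of Lemmas 4 and 6.

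Suppose the clock has fewer than $5T^{1+\varepsilon}/H$ times in $[1,T/2]$ with probability at least $1/2$. Then Lemma 4(b) gives $R(T)\ge c_0T^{\alpha-2\varepsilon}-C$.

Otherwise Lemma 6 applies. Both $T^{r+1}/H$ and
$$T^{r+2}H^{-q-2-\varepsilon}\asymp T^{\varepsilon(q+2-\alpha+\varepsilon)}$$
tend to infinity, so $R(T)\ge H$ for large $T$. In both cases $R(T)\ge T^{\alpha-\delta}$ for large $T$. ∎

### C.6 Proof of Theorem 4(b)

Let $E_j$ be the event that no clock time lies in $(2^j,2^{\kappa j+1}]$.

Suppose $\sum_j\mathbb P(E_j)<\infty$. By the Borel–Cantelli lemma, the clock is almost surely infinite, with $t_{k+1}\le2^{\kappa+1}t_k^\kappa$ for all large $k$. Theorem 2 then gives an instance with superlinear regret.

Otherwise $\mathbb P(E_j)\ge j^{-2}$ for infinitely many $j$. For these $j$, apply Lemma 4(c) with $s=2^j$ and $T=2s^\kappa$. It gives $R(T)\ge c_0T^{1-1/(2\kappa)}/\log^4T-C$. ∎

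## D Proofs related to the queueing models

### D.1 Proof of Proposition 1

Under constant routing to $a$, put $\Phi=x_a+3x_{3-a}$. It decreases by exactly $1$ when $x_{3-a}\ge1$. When $x_{3-a}=0$ and $x_a\ge3$, it changes by $\pm3$, with mean $3(1-2\theta_a)\le-1$. The assumptions therefore hold with $q=2$, $V^p=(1+\Phi)^2$ and $V^g=e^{c_0\Phi}$. The average cost is $3(1-\theta_a)/(2\theta_a-1)$, so each parameter prefers its faster server.

The first sample routes to some queue $a$. With probability $7/24$ no job is served, and the posterior probability that $a$ is the slower server becomes $4/7$. TSDE resamples at time 2. Hence $X_3=(2,2)$ with probability $1/6$.

While both queues stay nonempty, the transitions reveal nothing and $|X_t|$ grows by one per slot. Every state is then new, so TSDE resamples at every step. The state follows a random walk with independent steps $(2,-1)$ and $(-1,2)$, whose probabilities are $3/7$ and $4/7$ in some order.

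For the coordinate $y$ that increases with probability $4/7$, the process $2^{-y}$ is a martingale. For the other coordinate $y'$, the process $0.76^{\,y'}$ is a supermartingale. So some coordinate reaches $0$ with probability at most $1/4+0.76^2<0.83$. The escape probability is at least $0.17/6>1/40$. ∎

### D.2 Proof of Proposition 2

Every state leads to $0$ with probability at least $4^{-d}$, so a bounded $V^g$ suffices. We may take $q=2$ and $V^p=1+\sum_ix_i^2$. Under every policy, each coordinate satisfies $\mathbb P(X_{t,i}\ge z)\le(3/4)^z$.

The optimality equation is solved by $J=d$ and $v(x)=2|x|$, and the optimal action is the one with $\theta_a=1/2$. Let $W_t$ be the event that the other action is used at time $t$. Then
$$R(T)=\tfrac12\sum_{t\le T}\mathbb E\big[(|X_t|+d)\,\mathbb I_{W_t}\big]-2\,\mathbb E|X_{T+1}|,\qquad\mathbb E|X_{T+1}|\le3d.$$

With settling, the first sample is wrong with probability $1/2$. It is kept until the system empties, which then has probability $4^{-d}$ per slot. Thus $\mathbb P(W_t)\ge1/4$ for $t\le4^d/2$, which gives the lower bound.

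For the gate, let $s\ge t/2$ be the last candidate up to time $t$. It is skipped with probability at most $d(3/4)^{\log^2s}$. Let $p_1,p_2$ be the laws of the history at time $s$ under the two parameters. A posterior sample drawn at $s$ is wrong with probability
$$\sum\frac{p_1p_2}{p_1+p_2}\le\frac12\sum\sqrt{p_1p_2}=\frac12\rho^{d(s-1)},\qquad\rho=\sqrt{1/8}+\sqrt{3/8}<1.$$
Hence $\sum_t\sqrt{\mathbb P(W_t)}\le C\sqrt d$. Since $\mathbb E(|X_t|+d)^2\le Cd^2$, the Cauchy–Schwarz inequality gives $R(T)\le Cd^{3/2}$. ∎
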